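\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,a4wide}

\newcommand{\proof}{\par\noindent{\it Proof}. \ignorespaces}
\newcommand{\eproof}{\hfill$\square$\par\medskip}
\newcommand{\bA}{{\bf A}}\newcommand{\bB}{{\bf B}}\newcommand{\bC}{{\bf C}}
\newcommand{\bD}{{\bf D}}\newcommand{\bE}{{\bf E}}\newcommand{\bF}{{\bf F}}
\newcommand{\bG}{{\bf G}}\newcommand{\bH}{{\bf H}}\newcommand{\bI}{{\bf I}}
\newcommand{\bJ}{{\bf J}}\newcommand{\bL}{{\bf L}}\newcommand{\bM}{{\bf M}}
\newcommand{\bN}{{\bf N}}\newcommand{\bP}{{\bf P}}\newcommand{\bQ}{{\bf Q}}
\newcommand{\bR}{{\bf R}}\newcommand{\bS}{{\bf S}}\newcommand{\bT}{{\bf T}}
\newcommand{\bU}{{\bf U}}\newcommand{\bV}{{\bf V}}\newcommand{\bW}{{\bf W}}
\newcommand{\bX}{{\bf X}}\newcommand{\bY}{{\bf Y}}\newcommand{\bZ}{{\bf Z}}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}\newcommand{\T}{\mathbb T}
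\newcommand{\cL}{\mathcal L}\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}\newcommand{\cY}{\mathcal Y}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Ker}{Ker}\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Res}{Res}\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}\DeclareMathOperator{\Gram}{Gram}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Exact Port-Hamiltonian Realization of Linear Systems\\ with Rational Coefficients in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The exact construction of port-Hamiltonian realizations of linear time-invariant systems is studied, with no assumption on minimality or on the feedthrough term. It is shown that if a system with coefficients in a subfield of the reals has a port-Hamiltonian realization with positive definite Hamiltonian, then it has one over that subfield. For rational coefficients, a deterministic algorithm decides in polynomial time, in the bit model, whether such a realization exists, and computes a rational one if it does. Thus the nonstrict Kalman-Yakubovich-Popov inequality for passivity can be solved exactly in polynomial time, although its extremal solutions and all solutions in the relative interior may be irrational. In contrast, every compact spectrahedron is affinely isomorphic to a face of the solution set for some minimal, strictly passive system with one port. A single additional linear inequality makes the problem as hard as general semidefinite feasibility.
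\end{abstract}

\noindent{\bf Keywords:} port-Hamiltonian system, passivity, nonminimal system, Kalman-Yakubovich-Popov inequality, rational certificate, bit complexity, spectrahedron.

\noindent{\bf AMS subject classification.} 93B17, 93B40, 90C22, 68Q25.

\section{Introduction}

This paper concerns the problem of putting a linear system into port-Hamiltonian form exactly: which numbers are needed to write the result down, and how much work is needed to find it.

\subsection{Port-Hamiltonian realizations}

Consider a linear time-invariant system
\begin{equation}\label{sys}
\dot x=\bA x+\bB u,\qquad y=\bC x+\bD u,
\end{equation}
with $n$ states, $m$ inputs and $m$ outputs. A \emph{port-Hamiltonian (pH) realization} expresses it as
\begin{equation}\label{ph}
\dot x=(\bJ-\bR)\bQ x+(\bF-\bP)u,\qquad y=(\bF+\bP)^\top\bQ x+(\bS+\bN)u,
\end{equation}
where $\bJ$ and $\bN$ are skew-symmetric, $\bQ=\bQ^\top>0$, and
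$\left[\begin{smallmatrix}\bR&\bP\\ \bP^\top&\bS\end{smallmatrix}\right]$
is symmetric positive semidefinite. The \emph{Hamiltonian} $\frac12x^\top\bQ x$ is the stored energy. A pH realization exists if and only if the \emph{Kalman-Yakubovich-Popov (KYP) inequality}
\begin{equation}\label{kyp}
\bW(\bQ):=\begin{bmatrix}-\bA^\top\bQ-\bQ\bA&\bC^\top-\bQ\bB\\ \bC-\bB^\top\bQ&\bD+\bD^\top\end{bmatrix}\ge0
\end{equation}
has a solution $\bQ=\bQ^\top>0$. The other coefficients are then obtained by rational operations from
\begin{equation}\label{coeff}
\bJ-\bR=\bA\bQ^{-1},\quad \bF-\bP=\bB,\quad \bF+\bP=\bQ^{-1}\bC^\top,\quad \bS+\bN=\bD.
\end{equation}

For minimal systems, Willems \cite{Wil72} showed that this is equivalent to passivity, and that all solutions lie between two extremal ones, $\bQ_-$ and $\bQ_+$. Hughes \cite{Hug17} characterized passivity without minimality, and \cite{CheGH22} compares the various notions. Beattie, Mehrmann and Xu \cite{BeaMX22}, building on \cite{WeiWS94}, gave a procedure for finding $\bQ>0$ that covers nonminimal systems and singular $\bD+\bD^\top$. It uses invariant subspaces, Riccati equations and a chain of rank decisions, and they point out that the procedure as a whole is difficult to analyze. They also ask for a description of the solution set and for ways to select a best solution. Their paper is the starting point of the present one.

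\subsection{Exact solution of matrix inequalities}

Two questions suggest themselves. \emph{If the coefficients of \eqref{sys} are rational, can the pH realization be chosen rational? Can its existence be decided, and can it be computed, exactly and in polynomial time?}

The theory of linear matrix inequalities answers neither. The \emph{semidefinite feasibility problem} asks whether $\bL_0+\sum_iy_i\bL_i\ge0$ has a real solution $y$, for given rational symmetric $\bL_i$. No polynomial-time algorithm is known for it \cite{PorK97,Ram97}, and it is at least as hard as comparing numbers given by arithmetic circuits \cite{TarV08}. The solution set, called a \emph{spectrahedron}, may contain no rational point, even for sums of squares problems \cite{Sch16}. General algorithms that search for rational points have exponential complexity bounds \cite{GuoSZ13}, and rounding a numerical solution \cite{PeyP08} relies on strict feasibility. For \eqref{kyp}, strict feasibility already fails when $\bD+\bD^\top$ is singular.

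The closest positive results concern polynomials in one variable. A nonnegative rational polynomial is a sum of rational squares \cite{Lan06}, and a weighted decomposition can be found in polynomial time \cite{MagSS19}. This is the counterpart of a minimal system with one port. For matrix polynomials, existence results of Cassels--Pfister type are available \cite{Tig96}. We know of no earlier polynomial-time algorithm that solves \eqref{kyp} exactly for general systems.

\section{Passive systems and exact pH realizations}\label{sec:main}

The \emph{size} of rational data is the number of bits needed to list all entries. We write $\poly(\ell)$ for a quantity bounded by a fixed polynomial in $\ell$. Solutions of matrix inequalities are always symmetric. The main result answers both questions affirmatively.

\begin{theorem}\label{thm:main}
Let $\bA,\bB,\bC,\bD$ have entries in a subfield $\F$ of $\R$.
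\begin{itemize}
\item[a)] If \eqref{kyp} has a real solution $\bQ>0$, then it has a solution $\bQ>0$ with entries in $\F$. Hence \eqref{sys} has a pH realization over $\F$.
\item[b)] For $\F=\mathbb Q$, a deterministic algorithm decides whether a pH realization exists and, if so, computes a rational one. Its running time is polynomial in the size of $(\bA,\bB,\bC,\bD)$.
\end{itemize}
\end{theorem}

Both $n$ and $m$ are part of the input. The system may be uncontrollable and unobservable, $\bA$ may have imaginary eigenvalues, and the Popov function may be singular at every frequency.

\begin{corollary}\label{cor:ext}
The existence of $\bQ$ over $\F$, and the polynomial-time decision and computation over $\mathbb Q$, also hold for the following problems.
\begin{itemize}
\item[i)] Find a solution $\bQ\ge0$ of \eqref{kyp}.
\item[ii)] For a descriptor system $\bE\dot x=\bA x+\bB u$, $y=\bC x+\bD u$ with $\det(s\bE-\bA)\not\equiv0$, find $\bQ>0$ such that
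\begin{equation}\label{desc}
(\bE x)^\top\bQ(\bA x+\bB u)\le u^\top(\bC x+\bD u)\quad\mbox{whenever }\bA x+\bB u\in\Ran\bE.
\end{equation}
\end{itemize}
\end{corollary}

Condition \eqref{desc} is the algebraic dissipation inequality for the energy $\frac12(\bE x)^\top\bQ\bE x$. Its relation to other notions of passivity for descriptor systems is not considered here; see \cite{CheGH22}.

The second result concerns the choice among solutions. We call \eqref{sys} \emph{strictly passive} if $\bW(\bQ)>0$ for some $\bQ>0$.

\begin{theorem}\label{thm:univ}
Let $\bL_0,\dots,\bL_k$ be real symmetric matrices, $k\ge1$, and let
\[
\mathcal C=\Big\{y\in[-1,1]^k:\ \bL_0+\sum_{i=1}^ky_i\bL_i\ge0\Big\}.
\]
There exist a minimal, asymptotically stable, strictly passive system with $m=1$ and an affine function $\psi$ with the following properties. Every solution of \eqref{kyp} satisfies $\bQ>0$ and $\psi(\bQ)\ge0$, and the set of solutions with $\psi(\bQ)=0$ is affinely isomorphic to $\mathcal C$. If the $\bL_i$ are rational, then the system and $\psi$ are rational and computable in polynomial time. In particular:
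\begin{itemize}
\item[a)] Every compact spectrahedron is affinely isomorphic to a face of the solution set of \eqref{kyp} for some such system.
\item[b)] Semidefinite feasibility reduces in polynomial time to deciding whether \eqref{kyp}, for such a system, has a solution satisfying one given scalar linear inequality.
\end{itemize}
\end{theorem}

Extremal solutions of \eqref{kyp} are studied in \cite{MehX24}. For the related Gram spectrahedra of binary forms, extreme points and polyhedral faces are studied in \cite{Sch22,May21}. Part a) shows that, as the order varies, the faces are subject to no restriction beyond being compact spectrahedra.

Section~\ref{sec:stein} proves Theorem~\ref{thm:main}\,a) by constructing a face of the solution set that is defined over $\F$. Section~\ref{sec:alg} turns this into an algorithm and proves Corollary~\ref{cor:ext}. Section~\ref{sec:set} proves Theorem~\ref{thm:univ}.

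\section{Stein inequalities over a subfield}\label{sec:stein}

Spectral zeros on the stability boundary force certain vectors into the kernel of $\bW(\bQ)$. As is familiar from Riccati and Lur'e equations \cite{LanR95,Rei11}, these come from the first halves of Jordan chains. They need not span a subspace defined over $\F$, and a solution over $\F$ must annihilate their algebraic conjugates as well. This observation is used for sums of squares in \cite{Lap20,Sch16}, where it can rule out rational solutions.

We enlarge the forced kernel to an explicit subspace $\cN$ defined over $\F$. We then show that the enlarged kernel condition is consistent, that the remaining inequality is strictly feasible, and that definiteness of $\bQ$ is preserved. The subspace $\cN$ is given by a closed formula, not by a recursion, and this controls its size.

\subsection{Cayley transformation and undamped modes}

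Put $\bG=\left[\begin{smallmatrix}-\bA&-\bB\\ \bC&\bD\end{smallmatrix}\right]$ and $\widehat\bQ=\diag(\bQ,\bI_m)$, so that $\bW(\bQ)=\widehat\bQ\bG+\bG^\top\widehat\bQ$. If \eqref{kyp} has a solution $\bQ>0$, then $\bI+\bG$ is invertible. For $\bM=(\bI-\bG)(\bI+\bG)^{-1}$ we have
\[
(\bI+\bG)^\top(\widehat\bQ-\bM^\top\widehat\bQ\bM)(\bI+\bG)=2\bW(\bQ).
\]
Thus \eqref{kyp} is equivalent to the Stein inequality
\begin{equation}\label{stein}
\widehat\bQ-\bM^\top\widehat\bQ\bM\ge0 .
\end{equation}
In the rest of this section, $\bM$ is any square matrix over $\F$, and we reuse $\bA,\bB,\bC,\bD$ for its blocks. Let $\T$ be the unit circle, $\chi(z)=\det(z\bI-\bA)$ and $\chi^\sharp(z)=\det(\bI-z\bA)$.

\begin{lemma}\label{lem:split}
Suppose that \eqref{stein} has a solution $\bQ>0$. Let $\chi_1=\gcd(\chi,\chi^\sharp)$ and $\chi_2=\chi/\chi_1$. Then $\R^n=\Ker\chi_1(\bA)\oplus\Ker\chi_2(\bA)$, and in an adapted basis over $\F$ one has $\bM=\diag(\bA_1,\bM_2)$, with the following properties.
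\begin{itemize}
\item[a)] The state block of $\bM_2$ has spectral radius less than one, and \eqref{stein} for $\bM_2$ has a positive definite solution.
\item[b)] Let $\mathcal T(\bY)=\bA_1^\top\bY\bA_1$. The projection $\bQ_1$ of $\bI$ onto $\Ker(\mathcal T-{\rm id})$ along $\Ran(\mathcal T-{\rm id})$ is well defined, positive definite, and has entries in $\F$.
\end{itemize}
\end{lemma}
\proof
In the inner product given by $\widehat\bQ$, the matrix $\bM$ is a contraction. So the eigenvalues of $\bA$ lie in the closed unit disc, and $\chi_1$ collects exactly those on $\T$. If $\bA x=\lambda x$ with $\lambda\in\T$, then $\bC x=0$. Hence $(x,0)$ is an eigenvector of the contraction $\bM$ for a unimodular eigenvalue, and therefore also an eigenvector of its adjoint. The span of all these vectors and its orthogonal complement are both invariant under $\bM$. On the state part of the complement, $\bA$ has no eigenvalue on $\T$. This gives the decomposition and a).

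The matrix $\bA_1$ is diagonalizable with unimodular eigenvalues, and so is $\mathcal T$. Thus the projection in b) exists, is defined over $\F$, and
\[
\bQ_1=\lim_{N\to\infty}\frac1N\sum_{k<N}(\bA_1^k)^\top\bA_1^k .
\]
This limit is positive definite because the matrices $\bA_1^{-k}$ are bounded.
\eproof

Since $\bA_1^\top\bQ_1\bA_1=\bQ_1$, it remains to treat $\bM_2$, and we may assume that it has at least one state.

\subsection{A subspace defined over the coefficient field}

From now on $\bA$ has spectral radius less than one. With $\Pi_0=[\,\bI\ \ 0\,]$ and $\Pi_1=[\,\bA\ \ \bB\,]$, inequality \eqref{stein} reads
\begin{equation}\label{delta}
\Delta(\bQ):=\Sigma+\Pi_0^\top\bQ\Pi_0-\Pi_1^\top\bQ\Pi_1\ge0,\qquad
\Sigma=\diag(0,\bI)-[\,\bC\ \ \bD\,]^\top[\,\bC\ \ \bD\,].
\end{equation}
We assume that it has a real solution $\bQ_*$. The special form of the symmetric matrix $\Sigma$ and the definiteness of $\bQ_*$ are not used before Lemma~\ref{lem:pd}. Define
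\[
\Xi(z)=\begin{bmatrix}(z\bI-\bA)^{-1}\bB\\ \bI\end{bmatrix},\quad
\Phi(z)=\Xi(1/z)^\top\Sigma\,\Xi(z),\quad
\Theta(z)=-(\bI-z\bA^\top)^{-1}\Pi_0\Sigma\,\Xi(z).
\]
Then $\Pi_1\Xi=z\Pi_0\Xi$ and $\Phi(1/z)=\Phi(z)^\top$. For every $\bQ$ we have $\Phi(z)=\Xi(1/z)^\top\Delta(\bQ)\Xi(z)$, so $\Phi\ge0$ on $\T$. Moreover,
\begin{equation}\label{costate}
(\Pi_0-z\Pi_1)^\top\Theta(z)+\Sigma\,\Xi(z)=\begin{bmatrix}0\\ \Phi(z)\end{bmatrix}.
\end{equation}
The first block row is the definition of $\Theta$, and the second follows on multiplying by $\Xi(1/z)^\top$.

A \emph{null vector} is a $v\in\C(z)^m$ with $\Phi v=0$. If $v$ is a null vector and $\bQ$ solves \eqref{delta}, then $(\Xi v)^*\Delta(\bQ)\Xi v=0$ on $\T$, so $\Delta(\bQ)\Xi v=0$ identically. The first block row of this identity gives
\begin{equation}\label{null}
\Theta v=\bQ\,\Pi_0\Xi v\qquad\mbox{for every null vector $v$ and every solution $\bQ$.}
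\end{equation}

The matrix $\widetilde\Phi=\chi\chi^\sharp\Phi$ is a polynomial of degree at most $2n$. Let $r$ be its rank over $\R(z)$, and let $e(z)$ be the sum of its principal minors of order $r$, with $e=1$ if $r=0$. As $\Phi\ge0$ on $\T$, a point $\zeta\in\T$ is a root of $e$ exactly when $\rank\Phi(\zeta)<r$. In particular, $e\ne0$.

Let $\Lambda$ be the set of roots of $(z-1)e(z)$ that are not roots of $z\chi\chi^\sharp$, and let $\pi(z)=\prod_{\lambda\in\Lambda}(z-\lambda)$. This polynomial is obtained by gcd computations, so $\pi\in\F[z]$. The set $\Lambda$ is invariant under conjugation and inversion. It contains $1$ and every point of $\T$ at which the rank of $\Phi$ drops. The functions $\Xi,\Phi,\Theta$ have no poles in $\Lambda$.

For $\lambda\in\Lambda$ and $j\ge0$, let $\cL_\lambda^j$ consist of the meromorphic germs $u$ at $\lambda$, with values in $\C^m$, for which
\[
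(z-\lambda)^ju\quad\mbox{and}\quad(z-\lambda)^{-j}\Phi u\quad\mbox{are holomorphic.}
\]
Put $\cL_\lambda=\sum_{j\ge0}\cL_\lambda^j$. This space is closed under multiplication by scalar holomorphic germs. It contains all holomorphic germs and all \emph{null germs}, meaning those with $\Phi u=0$. Furthermore,
\begin{equation}\label{pair}
v(1/z)^\top\Phi(z)u(z)\ \mbox{ is holomorphic at $\lambda$ if }u\in\cL_\lambda,\ v\in\cL_{1/\lambda}.
\end{equation}
For $u\in\cL^j_\lambda$ and $v\in\cL^k_{1/\lambda}$ this is immediate if $k\le j$. If $k>j$, write the expression as $(\Phi v)(1/z)^\top u(z)$.

Let $\cL=\bigoplus_{\lambda\in\Lambda}\cL_\lambda$. For a family $f=(f_\lambda)$ of germs write $\langle f\rangle=\sum_{\lambda\in\Lambda}\Res_\lambda f_\lambda$. A rational function is identified with its family of germs. We define
\[
\cN=\{\langle\Xi u\rangle:u\in\cL\},\qquad \cV=\Pi_0\cN,\qquad
x_u=\langle\Pi_0\Xi u\rangle,\qquad \mu_u=\langle\Theta u\rangle.
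\]
Since $\Pi_1\langle\Xi u\rangle=x_{zu}$, we have $\Pi_1\cN\subseteq\cV$.

\begin{lemma}\label{lem:N}
Let $J=2nm+n+1$. Then $\cN=\cN_1+\dots+\cN_J$, where
\begin{equation}\label{Nj}
\cN_j=\big\{\langle\Xi v/\pi^j\rangle:\ v\in\C[z]^m,\ \deg v<2j\deg\pi,\ \widetilde\Phi v\equiv0\bmod\pi^{2j}\big\}.
\end{equation}
The spaces $\cN$ and $\cV$ have bases over $\F$. Also, $\Xi(\zeta)\Ker\Phi(\zeta)\subseteq\cN$ for $\zeta\in\T\setminus\Lambda$.
\end{lemma}
\proof
Given $u\in\bigoplus_\lambda\cL_\lambda^j$, choose $v$ by Hermite interpolation with $v\equiv\pi^ju_\lambda$ modulo $(z-\lambda)^{2j}$ for all $\lambda$. Then $v$ is as in \eqref{Nj}, and $\langle\Xi v/\pi^j\rangle=\langle\Xi u\rangle$. Conversely, each $v/\pi^j$ in \eqref{Nj} belongs to $\bigoplus_\lambda\cL_\lambda^j$. Hence $\cN=\sum_{j\ge1}\cN_j$.

By Cramer's rule, the null vectors have a polynomial basis of degree at most $2nm$. A minimal basis $\bV(z)$ obeys the same bound and has full column rank at every point \cite{For75}. Let $\mathcal S$ be the span of the columns of the coefficients of $\chi\Xi\bV$, a polynomial of degree less than $J$. The null germs $\chi\bV c/(z-1)^j$ at $1$, with $c$ constant and $j\le J$, produce all Taylor coefficients of this polynomial as residues. Thus $\mathcal S\subseteq\cN_1+\dots+\cN_J$.

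Every null germ $u$ is $\bV a$ with $a$ meromorphic, so $\langle\Xi u\rangle\in\mathcal S$. The exponents in the local Smith form of $\Phi$ at $\lambda\in\Lambda$ are at most $2nm$. Hence, for $j>J$, each element of $\cL_\lambda^j$ is a null germ plus a holomorphic germ, and $\cN_j\subseteq\mathcal S$. This proves the first assertion.

The congruence in \eqref{Nj} is a linear system over $\F$. The vector $\langle\Xi v/\pi^j\rangle$ is the coefficient of $z^{j\deg\pi-1}$ in the remainder of $\chi^{-1}(\chi\Xi)v$ modulo $\pi^j$, where $\chi^{-1}$ is the inverse modulo $\pi^j$. This is a linear map over $\F$, which proves the second assertion.

Finally, for $\zeta\in\T\setminus\Lambda$ we have $\Ker\Phi(\zeta)=\Ran\bV(\zeta)$, so $\Xi(\zeta)\Ker\Phi(\zeta)\subseteq\mathcal S$.
\eproof

We use the symbols $\cN$ and $\cV$ also for the real points of these spaces.

\subsection{Solution of the kernel equations}

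\begin{lemma}\label{lem:graph}
If $u\in\cL$ and $x_u=0$, then there is a null vector $v$ such that $v-u_\lambda$ is holomorphic at $\lambda$ for every $\lambda\in\Lambda$.
\end{lemma}
\proof
Let $\xi(z)$ be the sum of the principal parts of the germs $\Xi u_\lambda$. Since $(z\Pi_0-\Pi_1)\Xi=0$, the rational function $(z\Pi_0-\Pi_1)\xi(z)$ has no finite poles. Its value at infinity is $x_u=0$, so it vanishes. Thus $\xi=\Xi v$, where $v$ is the sum of the principal parts of the $u_\lambda$.

We have $v\in\cL$. The function $\bar v$ with conjugated coefficients also lies in $\cL$. Consider
\[
\varphi(z)=\bar v(1/z)^\top\Phi(z)v(z)=\bar\xi(1/z)^\top\Sigma\,\xi(z).
\]
By \eqref{pair} it has no pole in $\Lambda$. By the second expression it has no other pole and vanishes at infinity. Hence $\varphi=0$. On $\T$ we have $\varphi=v^*\Phi v$ and $\Phi\ge0$, so $\Phi v=0$.
\eproof

\begin{lemma}\label{lem:Q0}
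There is a symmetric matrix $\bQ_0$ over $\F$ with $\Delta(\bQ_0)\cN=0$.
\end{lemma}
\proof
If $x_u=0$, then Lemma~\ref{lem:graph} and \eqref{null} give $\mu_u=\langle\Theta v\rangle=\bQ_*x_u=0$. So $x_u\mapsto\mu_u$ is a well-defined linear map on $\cV$. We claim that
\begin{equation}\label{sym}
x_v^\top\mu_u=\mu_v^\top x_u\qquad(u,v\in\cL).
\end{equation}
By bilinearity and symmetry, we may take $u\in\cL_\lambda^j$ and $v\in\cL_\kappa^k$ with $j\le k$. Multiply \eqref{costate} by $u(z)$ on the right and by $(\Xi v)(w)^\top$ on the left. Subtracting the same identity with $(u,z)$ and $(v,w)$ interchanged gives
\[
(\Pi_0\Xi v)(w)^\top(\Theta u)(z)-(\Theta v)(w)^\top(\Pi_0\Xi u)(z)
=\frac{v(w)^\top(\Phi u)(z)-(\Phi v)(w)^\top u(z)}{1-zw}.
\]
For $w\ne\kappa$ near $\kappa$, the residue of the right side at $z=\lambda$ is
\[
-(\Phi v)(w)^\top\Res_{z=\lambda}\frac{u(z)}{1-zw}.
\]
The last factor has a pole of order at most $j$ at $w=\kappa$, whereas $\Phi v$ vanishes there to order at least $k$. So the product is holomorphic at $\kappa$. Taking the residue in $w$ proves \eqref{sym}.

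By \eqref{sym} there is a complex symmetric $\bQ$ with $\bQ x_u=\mu_u$ for all $u\in\cL$. For this matrix, \eqref{costate} yields
\[
\Delta(\bQ)\langle\Xi u\rangle=\Sigma\langle\Xi u\rangle+\Pi_0^\top\mu_u-\Pi_1^\top\mu_{zu}
=\begin{bmatrix}0\\ \langle\Phi u\rangle\end{bmatrix}=0 .
\]
By Lemma~\ref{lem:N}, the equations $\Delta(\bQ)\cN=0$ form a linear system over $\F$. It is solvable over $\C$, hence over $\F$.
\eproof

Fix any such $\bQ_0$, and put $\Delta_0=\Delta(\bQ_0)$. This matrix need not be semidefinite.

\subsection{The remaining inequality is strictly feasible}

\begin{lemma}\label{lem:fdi}
Let $\zeta\in\T$ and $\xi\in\C^{n+m}$ satisfy $(\zeta\Pi_0-\Pi_1)\xi\in\cV$. Then $\xi^*\Delta_0\xi\ge0$, with equality only if $\xi\in\cN$.
\end{lemma}
\proof
Write $(\zeta\Pi_0-\Pi_1)\xi=x_u$. For $\lambda\neq\zeta$, the vector $\Res_\lambda\Xi u_\lambda/(\zeta-z)$ lies in $\cN$, and $\zeta\Pi_0-\Pi_1$ maps it to $\Res_\lambda\Pi_0\Xi u_\lambda$. Subtracting these vectors from $\xi$, we may assume that $u_\lambda=0$ for all $\lambda\ne\zeta$.

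If $\zeta\notin\Lambda$, then $\xi=\Xi(\zeta)c$ for some $c$, and $\xi^*\Delta_0\xi=c^*\Phi(\zeta)c$. The assertion follows from the last part of Lemma~\ref{lem:N}.

If $\zeta\in\Lambda$, expand $\Xi u_\zeta=\sum_k\xi_k(z-\zeta)^k$. From $(z\Pi_0-\Pi_1)\Xi=0$ we get
\[
(\zeta\Pi_0-\Pi_1)\xi_0=-\Pi_0\xi_{-1}=-x_u .
\]
So $\xi+\xi_0=\Xi(\zeta)c$ for some $c$. Thus $\xi$ is the constant Laurent coefficient of $\Xi v$, where $v=c-u_\zeta\in\cL_\zeta$. The coefficients of negative index lie in $\cN$ and are annihilated by $\Delta_0$. Consequently
\[
\xi^*\Delta_0\xi=\lim_{z\to\zeta,\ z\in\T}v(z)^*\Phi(z)v(z)\ge0 .
\]

Suppose that the limit is zero. By Rellich's theorem \cite[Chapter II, \S6]{Kat76}, near $\zeta$ the matrix $\Phi$ has holomorphic eigenvalues $\varphi_i$ and holomorphic eigenvectors $w_i$ that form an orthonormal basis on $\T$. Write $v=\sum_ia_iw_i$. Then $\varphi_i|a_i|^2\to0$ for each $i$.

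If $\varphi_i\equiv0$, then $a_iw_i/(z-\zeta)$ is a null germ. Otherwise $\varphi_i$, being nonnegative on $\T$, vanishes at $\zeta$ to an even order $2k\ge0$. Then $a_i$ has order at least $1-k$, so $a_iw_i/(z-\zeta)\in\cL_\zeta^k$. It follows that $v/(z-\zeta)\in\cL_\zeta$, and $\xi=\Res_\zeta\Xi v/(z-\zeta)\in\cN$.
\eproof

Let $\Omega$ be the orthogonal projector onto $\cN^\perp$. The hypothesis of Lemma~\ref{lem:fdi} is unchanged when an element of $\cN$ is added to $\xi$. By compactness, there is an $\varepsilon\in(0,1]$ such that
\begin{equation}\label{eps}
\xi^*\Delta_0\xi\ge2\varepsilon\|\Omega\xi\|^2\qquad\mbox{whenever }\zeta\in\T,\ (\zeta\Pi_0-\Pi_1)\xi\in\cV.
\end{equation}
If $\bY$ is symmetric and $\bY\cV=0$, then $\Delta(\bQ_0+\bY)\cN=0$. Define the convex set
\[
\cY=\{\bY=\bY^\top\in\R^{n\times n}:\ \bY\cV=0,\ \Delta(\bQ_0+\bY)\mbox{ is positive definite on }\cN^\perp\}.
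\]
For $\bY\in\cY$, the matrix $\Delta(\bQ_0+\bY)$ is positive semidefinite with kernel $\cN$. The next lemma applies the classical optimal control argument \cite{Wil71} modulo $\cV$, keeping track of constants.

\begin{lemma}\label{lem:ball}
Let $\gamma=\max_{\zeta\in\T}\|(\zeta\bI-\bA)^{-1}\|$ and $\delta=1+\|\Delta_0\|$. In the space of symmetric $\bY$ with $\bY\cV=0$, the set $\cY$ contains a ball with radius $\varepsilon/(2+2\|\Pi_1\|^2)$ and center of norm at most $\gamma^2\delta(1+\delta/\varepsilon)$.
\end{lemma}
\proof
Call a real square summable sequence $\xi=(\xi_k)_{k\ge0}$ a \emph{trajectory from $x$} if
\[
\Pi_0\xi_0-x\in\cV,\qquad \Pi_0\xi_{k+1}-\Pi_1\xi_k\in\cV\quad(k\ge0).
\]
Its cost is $c(\xi)=\sum_k\xi_k^\top(\Delta_0-\varepsilon\Omega)\xi_k$.

If $\eta$ is a trajectory from $0$, then $(\zeta\Pi_0-\Pi_1)\sum_k\eta_k\zeta^{-k}\in\cV$ for almost all $\zeta\in\T$. Parseval's identity and \eqref{eps} give $c(\eta)\ge\varepsilon\|\Omega\eta\|_2^2$. The sequence $\xi^x_k=(\bA^kx,0)$ is a trajectory from $x$ with norm at most $\gamma\|x\|$. Every trajectory from $x$ is $\xi^x+\eta$ with $\eta$ as above, and
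\[
c(\xi^x+\eta)\ge-\delta\gamma^2\|x\|^2-2\delta\gamma\|x\|\,\|\Omega\eta\|_2+\varepsilon\|\Omega\eta\|_2^2
\ge-\gamma^2\delta(1+\delta/\varepsilon)\|x\|^2 .
\]
Also $c(\xi^x)\le\delta\gamma^2\|x\|^2$. The infimum over $\eta$ is a finite partial infimum of a quadratic form, and so it is a quadratic form $-x^\top\bY_0x$. The matrix $\bY_0$ satisfies the stated norm bound. The infimum depends only on $x$ modulo $\cV$, so $\bY_0\cV=0$.

Placing a vector $\xi_0$ in front of a trajectory from $\Pi_1\xi_0$ gives a trajectory from $\Pi_0\xi_0$. Comparing the infima yields $\Delta(\bQ_0+\bY_0)\ge\varepsilon\Omega$. For $\bY$ in the stated ball about $\bY_0$, the difference $\Delta(\bQ_0+\bY)-\Delta(\bQ_0+\bY_0)$ has norm at most $\varepsilon/2$. Hence $\bY\in\cY$.
\eproof

\subsection{Positive definiteness}

\begin{lemma}\label{lem:pd}
If \eqref{delta} has a solution $\bQ_*>0$, then $\bQ_0+\bY>0$ for all $\bY\in\cY$.
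\end{lemma}
\proof
Let $\bQ=\bQ_0+\bY$. The leading block of \eqref{delta} is $\bQ-\bA^\top\bQ\bA-\bC^\top\bC\ge0$. Since $\bA$ has spectral radius less than one, $\bQ\ge0$. It also follows that $\Ker\bQ$ is $\bA$-invariant and contained in $\Ker\bC$.

Suppose that $\bQ$ is singular, and choose a complex $x\ne0$ with $\bQ x=0$ and $\bA x=\alpha x$. Then $\xi=(x,0)$ satisfies $\xi^*\Delta(\bQ)\xi=0$. So $\xi\in\cN$, say $\xi=\langle\Xi u\rangle$, and
\[
x_{(z-\alpha)u}=(\Pi_1-\alpha\Pi_0)\xi=0 .
\]
Apply Lemma~\ref{lem:graph} to $(z-\alpha)u$ and divide by $z-\alpha$, using $\alpha\notin\Lambda$. This gives a null vector $v$ that differs from $u$ by holomorphic germs. Thus $x=\langle\Pi_0\Xi v\rangle$. Applying \eqref{null} to both solutions, we obtain $\bQ_*x=\langle\Theta v\rangle=\bQ x=0$, a contradiction.
\eproof

\noindent{\it Proof of Theorem~\ref{thm:main}\,a)}.
The space of symmetric $\bY$ with $\bY\cV=0$ has a basis over $\F$, so its points over $\F$ are dense. By Lemma~\ref{lem:ball}, one of them lies in $\cY$. By Lemma~\ref{lem:pd}, $\bQ_0+\bY$ is a positive definite solution for $\bM_2$. We combine it with $\bQ_1$ from Lemma~\ref{lem:split}, return to the original basis, and use \eqref{coeff}.
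\eproof

\section{A polynomial-time procedure}\label{sec:alg}

Now let $\F=\mathbb Q$. We use that determinants, kernels and solutions of linear systems, as well as polynomial remainders, gcds and modular inverses, can be computed in polynomial time \cite{BasPR06,GroLS88}.

\subsection{A bound on the unit circle}

A strictly feasible linear matrix inequality may have a doubly exponentially thin solution set. This does not happen for $\cY$, because \eqref{eps} involves only one frequency variable.

\begin{lemma}\label{lem:size}
Let $\Psi(z)=\Psi_{-1}z^{-1}+\Psi_0+\Psi_1z$ be a square matrix with rational coefficients of size $\ell$ that is nonsingular on $\T$. Then $\|\Psi(\zeta)^{-1}\|\le2^{\poly(\ell)}$ for all $\zeta\in\T$.
\end{lemma}
\proof
After clearing denominators, $g(z)=\det(z\Psi(z))$ is an integer polynomial of size $\poly(\ell)$ with no root on $\T$. If $\alpha\neq0$ is a root, then $\alpha$ and $1/\bar\alpha$ are distinct roots of $z^{\deg g}g(z)g(1/z)$. Distinct roots of an integer polynomial of size $\poly(\ell)$ are at least $2^{-\poly(\ell)}$ apart \cite[Chapter 10]{BasPR06}. So every root of $g$ has distance at least $2^{-\poly(\ell)}$ from $\T$. Factoring $g$ gives $|g(\zeta)|\ge2^{-\poly(\ell)}$, and Cramer's rule completes the proof.
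\eproof

\subsection{The procedure}

Given \eqref{sys}, carry out the following steps. If any step fails, report that no pH realization exists.
\begin{enumerate}
\item Form $\bM$, the decomposition $\diag(\bA_1,\bM_2)$ and the matrix $\bQ_1$ of Lemma~\ref{lem:split}.
\item For $\bM_2$, compute $\widetilde\Phi$, $e$ and $\pi$.
\item Using \eqref{Nj}, compute basis matrices $\bZ$ of $\cN$, $\bZ_\perp$ of $\cN^\perp$ and $\bU$ of $\cV^\perp$.
\item Solve $\Delta(\bQ_0)\bZ=0$ for a symmetric $\bQ_0$.
\item Find a rational symmetric $\bX$ with $\bY=\bU\bX\bU^\top\in\cY$, by the ellipsoid method as specified below.
\item Transform $\diag(\bQ_1,\bQ_0+\bY)$ to the original basis, and check $\bQ>0$ and \eqref{kyp} exactly. Return $\bQ$ and the coefficients determined by \eqref{coeff}.
\end{enumerate}
Steps 2--5 are omitted if $\bM_2$ has no states. If $\bU$ has no columns, take $\bY=0$.

\medskip
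\noindent{\it Proof of Theorem~\ref{thm:main}\,b)}.
Let $\ell$ be the input size. Up to sign, $e$ is a coefficient of the characteristic polynomial of $\widetilde\Phi$, so it can be found by evaluation and interpolation. The spaces $\cN_j$ are computed independently of one another. Hence Steps 1--4 consist of a bounded number of consecutive polynomial-time stages, and their results have size $\poly(\ell)$.

Suppose that a pH realization exists. Then Steps 1--4 succeed by Section~\ref{sec:stein}, and Lemma~\ref{lem:size} gives $\gamma\le2^{\poly(\ell)}$. To bound $\varepsilon$, set
\[
\bH(z)=\begin{bmatrix}\bU^\top(z\Pi_0-\Pi_1)\\ \bZ^\top\end{bmatrix},\qquad
\Psi(z)=\begin{bmatrix}\Delta_0&\bH(1/z)^\top\\ \bH(z)&0\end{bmatrix}.
\]
For $\zeta\in\T$, the first block of $\bH(\zeta)$ has full row rank and annihilates $\bZ$. So $\bH(\zeta)$ has full row rank. By Lemma~\ref{lem:fdi}, $\Delta_0$ is positive definite on $\Ker\bH(\zeta)$. Therefore $\Psi(\zeta)$ is nonsingular.

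Let $t$ be an eigenvalue of the compression of $\Delta_0$ to $\Ker\bH(\zeta)$, with unit eigenvector $\xi$. Then $\Psi(\zeta)(\xi,\eta)=(t\xi,0)$ for some $\eta$, and hence $t\ge\|\Psi(\zeta)^{-1}\|^{-1}$. By Lemma~\ref{lem:size}, \eqref{eps} holds with $\varepsilon\ge2^{-\poly(\ell)}$. The singular values of $\bU$ lie between $2^{-\poly(\ell)}$ and $2^{\poly(\ell)}$. Lemma~\ref{lem:ball} therefore gives a fixed polynomial $p$ such that the admissible $\bX$ in Step 5 include a ball of radius $2^{-p(\ell)}$, contained in the ball of radius $2^{p(\ell)}$ about the origin.

For a rational trial point $\bX$, apply symmetric Gaussian elimination to
\[
\bZ_\perp^\top\Delta(\bQ_0+\bU\bX\bU^\top)\bZ_\perp .
\]
Either this matrix is positive definite and we stop, or we obtain a nonzero rational vector on which its quadratic form is nonpositive. The value of the form on this vector is an affine function of $\bX$ that is positive at all admissible points, so it provides a separating half-space. Given such cuts, the central-cut ellipsoid method \cite[Theorem 3.2.1]{GroLS88} encloses the small ball in an ellipsoid of any prescribed volume $2^{-\poly(\ell)}$ in polynomial time. We prescribe a volume below that of the small ball. The method must then meet an admissible point first.

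For every input, Step 5 is stopped at this polynomial time bound. If a realization exists, all steps succeed. If none exists, Step 6 prevents an incorrect output.
\eproof

\subsection{Semidefinite solutions and descriptor systems}

\noindent{\it Proof of Corollary~\ref{cor:ext}}.
i) The unobservable subspace $\mathcal U$ of \eqref{sys} is defined over $\F$ and is computed by linear algebra. A positive definite solution for the quotient system on $\R^n/\mathcal U$ pulls back to a semidefinite solution of \eqref{kyp}.

Conversely, let $\bQ\ge0$ solve \eqref{kyp}, and minimize $x^\top\bQ x$ over each coset of $\mathcal U$. This defines a form $\bQ'\ge0$ on the quotient. At a minimizer, $\bQ x\perp\mathcal U$, so evaluating \eqref{kyp} there shows that $\bQ'$ solves the KYP inequality of the quotient. That inequality makes $\Ker\bQ'$ invariant and unobservable. Hence $\bQ'>0$, and Theorem~\ref{thm:main} applies to the quotient.

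ii) Take a full rank factorization $\bE=\bE_1\bE_2$ over $\F$, with $\rho=\rank\bE$, and let
\[
\mathcal R=\{(e,f,u,y):\ e=\bE_2x,\ \bE_1f=\bA x+\bB u,\ y=\bC x+\bD u\mbox{ for some }x\}.
\]
With $\bQ'=\bE_1^\top\bQ\bE_1$, condition \eqref{desc} says that $e^\top\bQ'f\le u^\top y$ on $\mathcal R$. Any $\bQ'>0$ over $\F$ extends to a $\bQ>0$ over $\F$.

Choose $\sigma\in\{1,\dots,n+1\}$ with $\sigma\bE-\bA$ invertible. The equation $(\sigma\bE-\bA)x=\bE_1(\sigma e-f)+\bB u$ shows that $(\sigma e-f,u)$ takes all values on $\mathcal R$. So $\dim\mathcal R\ge\rho+m$. For $a=(\sigma e-f,u+y)$, $b=(\sigma e+f,u-y)$ and $\widehat\bQ=\diag(\bQ'/\sigma,\bI)$,
\[
a^\top\widehat\bQ a-b^\top\widehat\bQ b=4(u^\top y-e^\top\bQ'f).
\]
If a solution exists, then $a=0$ implies $b=0$ on $\mathcal R$, and the map $\mathcal R\to\R^{\rho+m}$ given by $a$ is bijective. We test this by linear algebra. If it holds, then $b=\bM a$ for a square matrix $\bM$ over $\F$, and the problem is \eqref{stein}, which was solved above for arbitrary $\bM$.
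\eproof

\begin{remark}{\rm
Lemmas~\ref{lem:N}--\ref{lem:ball} and Steps 2--5 apply to \eqref{delta} with any rational symmetric $\Sigma$, provided that $\bA$ has spectral radius less than one and no sign condition is imposed on $\bQ$. The condition $\bQ>0$, however, was handled through the special supply rate. To see what happens otherwise, let $a_1,\dots,a_n,b$ be positive integers and $\bQ'=\bQ+b^{-1}{\bf 1}{\bf 1}^\top$. Then
\[
\begin{bmatrix}\diag(1/a_j)&-\bQ'\\ -\bQ'&\bI\end{bmatrix}\ge0
\]
is a KYP inequality for $\dot x=u$ with a general quadratic supply rate. Its largest solution is $\bQ'=\diag(a_j^{-1/2})$. It therefore has a solution $\bQ>0$ exactly when $\sum_j\sqrt{a_j}<b$. Deciding this is the sum of square roots problem.}
\end{remark}

\section{The solution set of the KYP inequality}\label{sec:set}

\subsection{Gram matrices}

We use the standard correspondence between KYP inequalities and Gram matrices; see \cite{Dum07}. Let $v(z)=(1,z,\dots,z^n)^\top$, and identify real polynomials of degree at most $n$ with their coefficient vectors. For a real Laurent polynomial $h(z)=\sum_{|j|\le n}h_jz^j$ with $h_{-j}=h_j$, put
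\[
\Gram(h)=\{\Gamma=\Gamma^\top\ge0:\ v(1/z)^\top\Gamma v(z)=h(z)\}.
\]

\begin{lemma}\label{lem:gram}
Let $h_n\ne0$. There are a minimal, asymptotically stable system of order $n$ with $m=1$ and an invertible rational matrix $\bT$ such that $\bQ\mapsto\bT^\top\bW(\bQ)\bT$ maps the solution set of \eqref{kyp} bijectively onto $\Gram(h)$. All solutions are positive definite, and the system is strictly passive if $h>0$ on $\T$. For rational $h$, the construction is rational and takes polynomial time.
\end{lemma}
\proof
Let $\bA$ be the upper Jordan block with eigenvalue $-1$, let $\bB$ be the last unit vector, and put $z=(1-s)/(1+s)$. The entries of $\left[\begin{smallmatrix}(s\bI-\bA)^{-1}\bB\\1\end{smallmatrix}\right]$ are $(1+s)^{-j}=((1+z)/2)^j$ for $j=n,\dots,0$. So this vector equals $\bT v(z)$ with $\bT$ invertible and rational. Choose $\bC,\bD$ so that the transfer function is
\[
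G(s)=h_0/2+\sum_{j=1}^nh_jz^j .
\]
It has a pole of order $n$, so the system is minimal.

For every symmetric $\bQ$,
\[
v(1/z)^\top\bT^\top\bW(\bQ)\bT v(z)=G(s)+G(-s)=h(z).
\]
The map $\bQ\mapsto\bT^\top\bW(\bQ)\bT$ is injective because $\bA$ is asymptotically stable. The symmetric matrices representing $h$ form an affine space of dimension $n(n+1)/2$, so the map is onto this space. Solutions of \eqref{kyp} are positive semidefinite by stability, and definite by observability.

If $h>0$ on $\T$, then $\Gram(h-(n+1)\eta)$ is nonempty for small $\eta>0$, by the Fej\'er--Riesz theorem. Adding $\eta\bI$ gives a positive definite element of $\Gram(h)$.
\eproof

The following example shows why Section~\ref{sec:stein} has to pass to a proper face.

\begin{example}{\rm
Let $w=z^4-z^3-z^2-z+1$ and $h(z)=w(z)w(1/z)$. The polynomial $w$ is irreducible over $\mathbb Q$ and factors as $w_-w_+$, where
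\[
w_\pm=z^2-\tfrac12(1\pm\sqrt{13})z+1 .
\]
The roots of $w_-$ lie on $\T$, and those of $w_+$ are real and lie on opposite sides of $\T$. Every $\Gamma\in\Gram(h)$ satisfies $\Gamma v(\zeta)=0$ at the roots of $w_-$. Thus $\Gram(h)$ is isomorphic to $\Gram(w_+(z)w_+(1/z))$, which has dimension three. If $\Gamma$ is rational, then each entry of $\Gamma v(z)$ is a multiple of $w$, and so $\Gamma=ww^\top$.

Lemma~\ref{lem:gram} gives a minimal rational system of order four whose solution set is three-dimensional and contains exactly one rational point. This point lies on the relative boundary. It is neither $\bQ_-$ nor $\bQ_+$, since the spectral factor $w$ has zeros on both sides of $\T$. Rounding an accurate approximation to $\bQ_\pm$, or to a relative interior point, therefore cannot give a solution.}
\end{example}

\subsection{Construction of a prescribed face}

The integers $a+2\nu a^2$, $0\le a<\nu$, have distinct pairwise sums, since a sum determines $a+b$ and $a^2+b^2$. Hence their nonzero differences are distinct. We call this set, multiplied by a positive integer $\omega$, a \emph{ruler} with $\nu$ marks and unit $\omega$. Shifting Laurent polynomials by the marks of a ruler with a large unit puts their cross products into disjoint ranges of exponents.

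\medskip
\noindent{\it Proof of Theorem~\ref{thm:univ}}.
We first rewrite $\mathcal C$. Let the $\bL_i$ have order $d$. Choose an integer $c>\max_i\|\bL_i\|$, and with the unit vectors $e_i\in\R^k$ put
\[
\bP_i^\pm=\diag(c\bI\mp\bL_i,\ e_ie_i^\top)\ge0,\qquad \bH=\diag(\bL_0+kc\bI,\ \bI_k)>0 .
\]
The conditions
\begin{equation}\label{pack}
\diag(\bY,0)+\sum_i(t_i^+\bP_i^++t_i^-\bP_i^-)=\bH,\qquad \bY\ge0,\quad t_i^\pm\ge0,
\end{equation}
force $t_i^++t_i^-=1$ and $\bY=\bL_0+\sum_i(t_i^+-t_i^-)\bL_i$. Their solution set is thus affinely isomorphic to $\mathcal C$.

Denote the $2k$ matrices $\bP_i^\pm$ by $\bP_\alpha$, and write
\[
\bP_\alpha=\sum_{l=1}^Np_{\alpha l}p_{\alpha l}^\top,\qquad p_{\alpha l}\ne0,
\]
where $N$ is a common power of two. For rational data this can be done rationally in polynomial time. Indeed, start from symmetric Gaussian elimination, and write each pivot $a/b=ab/b^2$ as a sum of squares using the binary expansion of $ab$. Then adjust the number of terms by means of $1=(3/5)^2+(4/5)^2$.

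Next we define Laurent polynomials in three stages.
\begin{enumerate}
\item Let $q=(q_1,\dots,q_{d+k})^\top$ have the entries $z^j+z^{-j}$, where $j$ runs through a ruler with unit $1$. The products $q_aq_b$, $a\le b$, have distinct degrees. So a symmetric matrix $\bZ$ is determined by $q^\top\bZ q$. Let $\delta_1$ be the largest absolute value of an exponent in $q$.
\item Let $c_{\alpha l}$ be the marks of a ruler with $2kN$ marks and unit $4\delta_1+1$. Take the Sylvester--Hadamard matrix of order $N$, whose first column consists of ones. For each of its rows $\sigma$, put
\[
f_{\alpha\sigma}=\sum_l\sigma_l\,z^{c_{\alpha l}}\,p_{\alpha l}^\top q\ne0 .
\]
Let $\delta_2$ be the largest absolute value of an exponent used so far.
\item Let $0$ and the $b_{\alpha\sigma}$ be the marks of a ruler with $2kN+1$ marks and unit $4\delta_2+1$. Put $g_{\alpha\sigma}=z^{b_{\alpha\sigma}}f_{\alpha\sigma}$, and define $\delta_3$ in the same way. Finally, let $K=4\delta_3+1$ and $g_\infty=z^{-K}+z^{2K}$.
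\end{enumerate}
Let $g$ be the column with entries $q_1,\dots,q_d$, all $g_{\alpha\sigma}$, and $g_\infty$. These entries are linearly independent. Define
\[
h(z)=q^\top\bH q+g_\infty(z)g_\infty(1/z).
\]
It has degree $n=3K$. It is positive on $\T$, because $q$ is real there and has one entry equal to $2$.

Take the system of Lemma~\ref{lem:gram} for $h$. Let $\Omega_g$ be the orthogonal projector onto the orthogonal complement of the span of the entries of $z^Kg$ in $\R^{n+1}$, and set
\[
\psi(\bQ)=\tr\big(\Omega_g\bT^\top\bW(\bQ)\bT\big).
\]
On the solution set, $\psi\ge0$. Equality holds exactly when the range of the Gram matrix lies in that span. Thus the solutions with $\psi=0$ correspond affinely and bijectively to the matrices $\bX\ge0$ with
\begin{equation}\label{face}
g(1/z)^\top\bX g(z)=h(z).
\end{equation}

We now compare coefficients in \eqref{face}. The coefficient of $z^{3K}$ shows that the last diagonal entry of $\bX$ is $1$. The exponents within $\delta_3$ of $2K$ show that the rest of the last column is zero. Each nonzero difference of marks from stage 3 has its own range of exponents, on which $h$ vanishes. This forces all other entries of $\bX$ to vanish, except for the leading $d\times d$ block $\bY$ and the diagonal entries $x_{\alpha\sigma}$. What remains of \eqref{face} is
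\[
q^\top\Big(\diag(\bY,0)+\sum_{\alpha,\sigma}x_{\alpha\sigma}\bP_\alpha-\bH\Big)q
+\sum_\alpha\sum_{l\ne l'}\Big(\sum_\sigma x_{\alpha\sigma}\sigma_l\sigma_{l'}\Big)
z^{c_{\alpha l}-c_{\alpha l'}}(p_{\alpha l}^\top q)(p_{\alpha l'}^\top q)=0 .
\]
By the choice of the ruler in stage 2, the first term and the terms indexed by $(\alpha,l,l')$ must vanish separately. Taking $l'=1$ shows that $(x_{\alpha\sigma})_\sigma$ is orthogonal to all columns of the Hadamard matrix except the first. So $x_{\alpha\sigma}=t_\alpha/N$ is independent of $\sigma$, and then all terms with $l\ne l'$ vanish. The first term vanishes exactly when the equation in \eqref{pack} holds.

Conversely, each solution of \eqref{pack} gives a solution $\bX\ge0$ of \eqref{face} in this way. This proves the affine isomorphism with $\mathcal C$. For rational data, $N$ and $K$ are polynomial in the input size, and all steps take polynomial time.

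Part a) follows by scaling the spectrahedron into the unit cube. For b), we use the bound of \cite{PorK97}: a feasible semidefinite feasibility problem of size $\ell$ has a solution with all $|y_i|\le2^{2^p}$, where $p=\poly(\ell)$. The problem is therefore feasible if and only if there are $y_i,\tau_0,\dots,\tau_p\in[-1,1]$ with
\[
\tau_0\ge\frac12,\qquad
\begin{bmatrix}1&\tau_j\\ \tau_j&\tau_{j+1}\end{bmatrix}\ge0\quad(0\le j<p),\qquad
\tau_p\bL_0+\sum_iy_i\bL_i\ge0 .
\]
Indeed, the first two conditions allow exactly the values $2^{-2^p}\le\tau_p\le1$. These inequalities define a set of the form $\mathcal C$. It is nonempty exactly when the associated KYP inequality has a solution with $\psi(\bQ)\le0$.
\eproof

\begin{remark}{\rm
Theorem~\ref{thm:univ} concerns general linear selection criteria, and particular criteria can be easier. For instance, the dissipation margin $\bW(\bQ)\ge2\rho\diag(\bQ,\bI)$ studied in \cite{MehV20} is \eqref{kyp} for $(\bA+\rho\bI,\bB,\bC,\bD-\rho\bI)$. For rational data and $\rho$, Theorem~\ref{thm:main} decides in polynomial time whether this margin can be attained, and finds a realization that attains it.}
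\end{remark}

\section{Conclusions}

Whenever a linear time-invariant system has a pH realization with positive definite Hamiltonian, it has one over the field generated by its coefficients. For rational systems, existence can be decided and a realization computed exactly in polynomial time. Adding one linear constraint on the Hamiltonian gives a problem as hard as general semidefinite feasibility, already for minimal systems with one port.

The procedure establishes a complexity bound and is not designed for floating point computation. We do not know whether the number of arithmetic operations can be bounded by a polynomial in $n$ and $m$ alone. Descriptor systems with singular pencils are not covered.

\end{document}
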